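# Learned equivariant spectral methods recover sparse vectors beyond the square-root barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a sparse vector planted in a random $d$-dimensional subspace of $\mathbb R^n$ is a basic problem in theoretical computer science. With isotropic noise and constant relative sparsity, sum-of-squares and spectral methods stop working near $d=\sqrt n$. Gregory et al. (2026) found experimentally that learned $O(d)$-equivariant spectral methods can outperform them when the noise covariance $\Sigma$ is not the identity, a setting that lacked theoretical guarantees. In this paper, we prove that such methods work in linear dimension, and we find the exact threshold. For well-conditioned $\Sigma$ it is
$$\frac dn=1-\frac{(\operatorname{tr}\Sigma^{-1})^2}{n\operatorname{tr}\Sigma^{-2}},$$
and for square Wishart $\Sigma$ it is $d/n=1$. Below the threshold we compute the limiting overlap, and we recover sufficiently sparse vectors with linearly many nonzero entries exactly. The method can be learned from a constant number of unlabeled instances, and for diagonal $\Sigma$ it needs no training. Two lower bounds match the threshold. One holds for all estimators under a 4-norm sparsity prior, and the other for all polynomial tests of degree $o(n)$ under the Bernoulli–Gaussian prior.

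## 1 Introduction

Sparse vectors hidden in linear subspaces appear in dictionary learning (Spielman et al., 2012), in the study of convex relaxations (Demanet & Hand, 2014; Barak et al., 2014), and as a test case for nonconvex optimization (Qu et al., 2016). In the standard model, one observes the span of a vector $v\in\mathbb R^n$ with $\varepsilon n$ nonzero entries and $d-1$ isotropic Gaussian vectors. Spectral methods derived from sum-of-squares (SoS) find $v$ when $\varepsilon d\ll\sqrt n$, and low-degree lower bounds indicate that this condition is necessary for a large class of algorithms (Hopkins et al., 2016; Mao & Wein, 2021). If $d$ is proportional to $n$, it allows only about $\sqrt n$ nonzero entries.

Gregory et al. (2026) parameterize the equivariant polynomial functions from vectors to tensors, and they observe that the SoS spectral methods belong to this family. They then learn a member of the family from data. When the noise is anisotropic, the learned methods often win by a large margin. Their experiments use $n=100$ and $d=5$, which leaves open whether learning improves a constant or changes which instances can be solved. We show that it changes which instances can be solved.

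**Our Contributions.** We work in the regime $d/n\to\gamma\in(0,1)$.

- We exhibit an equivariant spectral method that succeeds for all $\gamma$ below an explicit threshold $\gamma_*$, and we compute its overlap with $v$ (Theorem 1).
- We show that the coefficients of the method are given by the inverse of the mean Gram matrix. They can be learned from a number of unlabeled instances that does not grow with $n$ (Theorem 2). For diagonal covariances they can be read off the instance itself (Corollary 1).
- We obtain exact recovery in polynomial time when the dimension and the number of nonzero entries are both linear in $n$ (Corollary 2).
- We prove that no estimator achieves a larger overlap under the Accept/Reject prior of Gregory et al. (Theorem 3). For Bernoulli–Gaussian vectors, $\gamma_*$ is also where low-degree tests fail (Theorem 4).

Readers who mainly want the algorithms will find them in (3), (4) and (5).

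**Related work.** The models we analyze use the scalar-based parameterization of Villar et al. (2021), as extended to tensors by Gregory et al. (2026); see Liu & Kileel (2026) for a general framework. Those works study which functions the models can express.

The recovery guarantees cited above need $\varepsilon d\lesssim\sqrt n$ or a similar condition. Lattice reduction goes further when the entries of $v$ lie in a discrete set (Zadik et al., 2022; Diakonikolas & Kane, 2022), but this excludes Bernoulli–Gaussian vectors. To our knowledge, no earlier result on this problem takes advantage of anisotropic noise.

The idea of separating a source by its second-order statistics, using a generalized eigenvalue problem, is classical in signal processing (Belouchrani et al., 1997; Pham & Cardoso, 2001). The matrix in Corollary 1 is the spatial sign covariance of robust statistics (Visuri et al., 2000). Our contribution is the analysis of these estimators in linear dimension, together with their optimality and learnability.

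The phase transition is of the type found by Baik et al. (2005), and our outlier calculation is in the spirit of Benaych-Georges & Nadakuditi (2011) and Belinschi et al. (2017). Mondelli & Montanari (2019) identify an optimal spectral method for phase retrieval. Theorem 4 uses the low-degree framework surveyed by Kunisky et al. (2019); Joshi et al. (2025) use spherical harmonics for a related purpose. The rounding step (5) is taken from the work on the isotropic problem (Barak et al., 2014; Qu et al., 2016).

## 2 Definitions

All limits are taken as $n\to\infty$ with $d/n\to\gamma\in(0,1)$. An event has *overwhelming probability* if it fails with probability at most $e^{-cn}$ for some $c>0$ and all large $n$. Constants $c,C$ do not depend on $n$, and $\|\cdot\|$ is the Euclidean or operator norm.

**Definition 1 (Planted model).** Let $v\in\mathbb R^n$ be a random unit vector. Independently, let $N$ be the span of $d-1$ independent $\mathcal N(0,\Sigma)$ vectors, and put $L=N+\mathbb Rv$. An *instance* is a matrix $S\in\mathbb R^{n\times d}$ whose columns are a uniformly random orthonormal basis of $L$. Its rows are $a_1^\top,\dots,a_n^\top$. The Gram matrix $SS^\top=(\langle a_i,a_j\rangle)_{i,j}$ is the projector onto $L$.

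**Definition 2 (Regular and singular covariances).** We assume that $\Sigma$ is positive definite, that $\|\Sigma\|\le K$, and that its empirical spectral distribution converges to a law $\mu$. We write $\sigma$ for a random variable with law $\mu$.

- $\Sigma$ is *regular* if $\|\Sigma^{-1}\|\le K$ and $\mu$ is not a point mass.
- $\Sigma$ is *singular* if $\mu(\{0\})=0$ and $\mathbb E\,\sigma^{-1}=\infty$.

We always assume one of these two cases. If $\Sigma$ is random, we condition on it. Rescaling $\Sigma$ does not change the model.

**Definition 3 (Generic priors).** The vector $v$ is *generic* if, in probability, $\|v\|_\infty\to0$ and $v^\top Av-\frac1n\operatorname{tr}A\to0$ for every deterministic sequence of symmetric matrices $A$ of bounded norm.

For fixed $\varepsilon$, all four priors of Gregory et al. are generic. The Bernoulli–Gaussian, Corrected Bernoulli–Gaussian and Bernoulli–Rademacher priors normalize a vector of i.i.d. centered entries with finite fourth moment, so Chebyshev's inequality applies.

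The Accept/Reject prior is the uniform law on the sphere conditioned on $\|v\|_4^4\ge1/(\varepsilon n)$. This event occurs whenever the square of the first coordinate is at least $(\varepsilon n)^{-1/2}$, so it has probability $e^{-O(\sqrt n)}$. The prior therefore has density at most $e^{o(n)}$, and it is generic by concentration on the sphere.

**Definition 4 (Spectral estimators).** For a symmetric matrix $Q\in\mathbb R^{n\times n}$, let
$$h_Q(a_1,\dots,a_n)=\sum_{i,j=1}^nQ_{ij}\,a_ia_j^\top=S^\top QS,\qquad \hat v_Q=S\,\lambda_{\rm vec}(h_Q),\tag{1}$$
where $\lambda_{\rm vec}$ is a unit top eigenvector. Equivalently, $\hat v_Q$ maximizes $x^\top Qx$ over unit vectors $x\in L$.

The map $h_Q$ is $O(d)$-equivariant whenever $Q$ is constant or depends only on the Gram matrix. This is the form of the models trained by Gregory et al.

**Definition 5 (Threshold and overlap).** For regular $\Sigma$, put $m_j=\mathbb E\,\sigma^{-j}$ and
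$$\gamma_*=1-\frac{m_1^2}{m_2},\qquad \varphi(\tau)=\mathbb E\frac1{\sigma+\tau},\qquad\psi(\tau)=\mathbb E\frac1{\sigma(\sigma+\tau)}.$$
For $\gamma<\gamma_*$, define $\tau_*>0$ and $q(\gamma)$ by
$$m_1\varphi(\tau_*)=(1-\gamma)\psi(\tau_*),\qquad q(\gamma)=\tau_*\varphi(\tau_*).\tag{2}$$
For $\gamma\ge\gamma_*$, put $q(\gamma)=0$. For singular $\Sigma$, put $\gamma_*=1$ and $q(\gamma)=1-\gamma$.

Equation (2) has exactly one solution. Indeed, $\varphi/\psi$ is the mean of $\sigma$ under the weight $1/(\sigma(\sigma+\tau))$, and its derivative is $-\operatorname{Cov}(\sigma,1/(\sigma+\tau))>0$ under that weight. Thus $m_1\varphi/\psi$ increases strictly from $1-\gamma_*$ to $1$. It follows that $q$ decreases continuously from $1$ to $0$ as $\gamma$ goes from $0$ to $\gamma_*$.

## 3 Equivariant spectral methods in linear dimension

The first theorem says that the constant coefficients $Q=\Sigma^{-1}$ succeed up to the threshold. The mechanism does not use sparsity. Noise vectors have little mass in the directions where $\Sigma$ is small, while $v$ has its usual share there.

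**Theorem 1.** Let $v$ be generic and $\gamma<\gamma_*$. Then
$$\langle v,\hat v_{\Sigma^{-1}}\rangle^2\to q(\gamma)>0\quad\text{in probability.}$$

The proof is in Appendix B. The theorem covers both anisotropic models of Gregory et al.

**Example 1.** In their Diagonal model, the variances are i.i.d. uniform on $[\frac12,\frac32]$. This is regular, with $m_1=\log3$ and $m_2=\frac43$, so $\gamma_*=1-\frac34(\log3)^2\approx0.095$.

In their Random model, $\Sigma$ is proportional to $MM^\top+10^{-5}I$ for a square Gaussian matrix $M$. After division by $n$, the spectrum follows the Marchenko–Pastur law, whose density is of order $\sigma^{-1/2}$ near zero. This is singular, so recovery is possible for every $\gamma<1$.

The next theorem removes the need to know $\Sigma$. The covariance has about $n^2/2$ parameters, but boundedly many instances are enough, and their planted vectors need not be revealed.

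**Theorem 2.** Let $v$ be generic, $\gamma<\gamma_*$ and $\delta>0$. There are $T\in\mathbb N$ and $r>0$, depending only on $\mu,K,\gamma,\delta$, with the following property. Let $S_1,\dots,S_T$ be independent instances with the same covariance, and put
$$\widehat Q=\Big(\frac1T\sum_{t=1}^TS_tS_t^\top+rI\Big)^{-1}.\tag{3}$$
Then, on a new instance, $\langle v,\hat v_{\widehat Q}\rangle^2\ge q(\gamma)-\delta$ with probability tending to one.

**Remark 1.** In the Random model, the law of $\Sigma$ is invariant under conjugation by $O(n)$. After averaging over $\Sigma$, the subspace $N$ is uniformly distributed, so one instance has exactly the isotropic law. An algorithm with no training data and no access to $\Sigma$ therefore faces the isotropic problem, which is believed to be hard for $\varepsilon d\gg\sqrt n$. By Theorem 2, a constant number of unlabeled instances makes every $\gamma<1$ tractable.

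When the covariance is diagonal, a single formula works for all variance profiles.

**Corollary 1.** Let $\Sigma$ be regular and diagonal, $v$ generic and $\gamma<\gamma_*$. Let
$$h(a_1,\dots,a_n)=\sum_{i=1}^n\frac{a_ia_i^\top}{\|a_i\|^2}.\tag{4}$$
Then $\hat v=S\lambda_{\rm vec}(h)$ satisfies $\langle v,\hat v\rangle^2\to q(\gamma)$ in probability.

The SoS method of Hopkins et al. uses the weights $\|a_i\|^2-d/n$, which favor long rows. The weights in (4) favor short rows.

Sparsity lets us pass from correlation to exact recovery.

**Corollary 2.** Let $\gamma<\gamma_*$. There is $\varepsilon_0>0$, depending only on $\mu,K,\gamma$, with the following property. Suppose that $v$ is generic and, with probability tending to one, has at most $\varepsilon_0n$ nonzero entries. Let $\hat v$ come from Theorem 1, from Theorem 2 with $\delta=q(\gamma)/2$, or from Corollary 1. Then, with probability tending to one, the linear program
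$$\min\{\|y\|_1:\ y\in L,\ \langle y,\hat v\rangle=1\}\tag{5}$$
has a unique solution, and this solution is a multiple of $v$.

Theorem 2 and the two corollaries are proved in Appendix C.

## 4 Optimality of the threshold

One could hope to do better with coefficients that depend on the Gram matrix, or with a method that is not spectral. The following theorem rules this out for the Accept/Reject prior. An *estimator* here is any unit vector $\theta$ computed from $S$. It may use $\Sigma$, the prior, independent training data and unlimited time.

**Theorem 3.**

(a) If $v$ is uniform on the sphere, then $\hat v_{\Sigma^{-1}}$ maximizes $\mathbb E\langle v,\theta\rangle^2$ among all estimators. This holds for all $d<n$ and every positive definite $\Sigma$.

(b) Suppose that the law of $v$ has density at most $e^{o(n)}$ with respect to the uniform law. Then for every $\gamma\in(0,1)$, every $\delta>0$ and every estimator, $\langle v,\theta\rangle^2\le q(\gamma)+\delta$ with overwhelming probability.

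The proof is in Appendix D.

If $v$ has enough entries that are exactly zero, exhaustive search finds it, so a lower bound has to restrict the computation. We consider the task of distinguishing the planted model from the *null model*, in which $L$ is spanned by $d$ noise vectors. For regular $\Sigma$ and $\gamma<\gamma_*$, the top eigenvalue of $h_{\Sigma^{-1}}$ does this (Remark 2 in Appendix B). Above the threshold, polynomials of any sublinear degree fail.

**Theorem 4.** Let $\Sigma$ be regular and $\gamma>\gamma_*$. Let $v=\xi/\|\xi\|$ with $\xi_i=b_ig_i$, where the $g_i$ are independent standard Gaussians and the $b_i$ are drawn independently from a fixed bounded law with $\mathbb Eb_i^2=1$. If $\xi=0$, let $v$ be a fixed unit vector. Let $D=o(n)$. Then there is a constant $C$ such that, for large $n$,
$$|\mathbb E_{\rm planted}f|\le C\,(\mathbb E_{\rm null}f^2)^{1/2}$$
for every polynomial $f$ of degree at most $D$ in the entries of the projector onto $\Sigma^{-1/2}L$.

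The proof is in Appendix E. Applying the bound to $f-\mathbb E_{\rm null}f$ shows that planting moves the mean of $f$ by at most $C$ null standard deviations.

The hypothesis includes the Bernoulli–Gaussian and Corrected Bernoulli–Gaussian priors for every fixed $\varepsilon$. For the former, the theorem also bears on estimation. An estimator with overlap at least a large constant times $\varepsilon$ gives exact recovery, by the proof of Corollary 2. This yields a test, because by Lemma 3 a null subspace contains no such sparse vector.

## 5 Comparison with numerical experiments

We ran no new experiments. Table 1 compares $q(0.05)$ with the test results that Gregory et al. report for their full equivariant model.

| Covariance | $q(0.05)$ | Accept/Reject | Bernoulli–Gaussian | Corrected Bernoulli–Gaussian | Bernoulli–Rademacher |
|---|---|---|---|---|---|
| Diagonal | 0.461 | 0.465 | 0.463 | 0.460 | 0.903 |
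| Random | 0.950 | 0.938 | 0.937 | 0.935 | 0.957 |

*Table 1: Predicted and reported values of $\langle v,\hat v\rangle^2$ for $n=100$ and $d=5$.*

For the first three priors, the reported scores hardly depend on the prior and are close to $q$. This is what Theorem 1 predicts if the network has learned $Q\approx\Sigma^{-1}$.

The comparison is only suggestive. At this size $d<\sqrt n$, so sparsity is still useful to spectral methods and the asymptotic bounds do not apply. For instance, their norm-only model exceeds $q$ in the Diagonal setting. Our results also do not explain the value $0.903$.

## 6 Discussion

This paper determines how far equivariant spectral methods can go on the planted sparse vector problem with regular or singular noise covariance. The feasible dimension is linear in $n$, and the coefficients that reach the threshold have a closed form that can be learned from a bounded number of instances.

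Three limitations should be noted. The results give no improvement for isotropic noise. Theorem 2 concerns the explicit rule (3), and we do not show that gradient descent finds it. Theorem 4 is a lower bound for polynomial tests, so it is evidence of computational hardness and not a proof of it.

## References

- J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.
- B. Barak, J. Kelner, D. Steurer. Rounding sum-of-squares relaxations. *STOC*, 2014.
- S. Belinschi, H. Bercovici, M. Capitaine, M. Février. Outliers in the spectrum of large deformed unitarily invariant models. *Ann. Probab.*, 2017.
- A. Belouchrani, K. Abed-Meraim, J.-F. Cardoso, E. Moulines. A blind source separation technique using second-order statistics. *IEEE Trans. Signal Process.*, 1997.
- F. Benaych-Georges, R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 2011.
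- L. Demanet, P. Hand. Scaling law for recovering the sparsest element in a subspace. *Inf. Inference*, 2014.
- M. Dereziński, F. Liang, Z. Liao, M. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. *NeurIPS*, 2020.
- I. Diakonikolas, D. Kane. Non-Gaussian component analysis via lattice basis reduction. *COLT*, 2022.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
- W. Gregory, J. Tonelli-Cueto, N. Marshall, A. Lee, S. Villar. Tensor learning with orthogonal, Lorentz, and symplectic symmetries. *ICLR*, 2026. arXiv:2406.01552.
- S. Hopkins, T. Schramm, J. Shi, D. Steurer. Fast spectral algorithms from sum-of-squares proofs. *STOC*, 2016.
- N. Joshi, H. Koubbi, T. Misiakiewicz, N. Srebro. Learning single-index models via harmonic decomposition. 2025.
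- B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.
- D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636, 2019.
- M. Liu, J. Kileel. Equivariant modeling with polynomial features via minimal homogeneous generators. arXiv:2611.24896, 2026.
- C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
- M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.*, 2019.
- D.-T. Pham, J.-F. Cardoso. Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. Signal Process.*, 2001.
- Q. Qu, J. Sun, J. Wright. Finding a sparse vector in a subspace: linear sparsity using alternating directions. *IEEE Trans. Inf. Theory*, 2016.
- D. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. *COLT*, 2012.
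- S. Villar, D. Hogg, K. Storey-Fisher, W. Yao, B. Blum-Smith. Scalars are universal. *NeurIPS*, 2021.
- S. Visuri, V. Koivunen, H. Oja. Sign and rank covariance matrices. *J. Statist. Plann. Inference*, 2000.
- I. Zadik, M. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.

## A Basic properties of Gaussian subspaces

In this section, we collect three estimates. The first is a known deterministic equivalent (cf. Dereziński et al., 2020), which we need with an exponential tail. The second is an application of Gordon (1988), and the third is a version of Kashin (1977).

**Lemma 1.** Let $B\succeq0$ have bounded norm and a limiting spectral law with no atom at zero. Let $b$ have this law, and define $\kappa>0$ by $\mathbb E\,(1+\kappa b)^{-1}=1-\gamma$. Let $P$ be the projector onto the span of $d-1$ independent $\mathcal N(0,B)$ vectors. For every $\delta>0$ and all deterministic unit vectors $x,y$,
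$$\big|x^\top\big(P-\kappa B(I+\kappa B)^{-1}\big)y\big|\le\delta$$
with overwhelming probability. The constants do not depend on $x$ and $y$.

**Lemma 2.** For $\tau>0$, let $\varphi(\tau)=\mathbb E(\sigma+\tau)^{-1}$ and
$$z(\tau)=\frac{1-\gamma}{\varphi(\tau)}-\tau.\tag{6}$$
If $z<z(\tau)$, then with overwhelming probability $\|x\|^2\ge z\,x^\top\Sigma^{-1}x$ for all $x\in N$.

**Lemma 3.** There is $c_0>0$ such that, with overwhelming probability, $\|w\|_1\ge c_0\sqrt n\,\|w\|$ for all $w\in N$.

The proofs also apply when there are $d$ noise vectors.

*Proof of Lemma 1.* We may assume that $B=\operatorname{diag}(b_i)$. Write the vectors as the columns of $X=B^{1/2}G$, where $G$ is standard Gaussian with rows $g_i^\top$. For some $c>0$, at least $(\gamma+c)n$ of the $b_i$ exceed $c$. Hence, with overwhelming probability, the least singular value $s_{\min}(X)$ is at least a constant times $\sqrt n$, and this remains true after deleting any one row.

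For two matrices of full column rank, the projectors satisfy $\|P_X-P_{X'}\|\le\|X-X'\|/s_{\min}(X)$. So $x^\top Py$ is an $O(n^{-1/2})$-Lipschitz function of $G$ on the event above. Extend it to a function with the same Lipschitz constant and values in $[-1,1]$. Gaussian concentration then shows that $x^\top Py$ is within $\delta/2$ of its mean with overwhelming probability.

It remains to compute $\mathbb EP$. Changing the sign of a row of $G$ shows that it is diagonal. By the Sherman–Morrison formula,
$$P_{ii}=\frac{b_i\kappa_i}{1+b_i\kappa_i},\qquad\kappa_i=g_i^\top M_i^{-1}g_i,\qquad M_i=X^\top X-b_ig_ig_i^\top.$$
The matrix $M_i$ is independent of $g_i$, and $\|M_i^{-1}\|=O(1/n)$ with overwhelming probability. Bernstein's inequality and a union bound give $\max_i|\kappa_i-\operatorname{tr}M_i^{-1}|\to0$ in probability. The difference $M_i^{-1}-(X^\top X)^{-1}$ has rank at most one and norm $O(1/n)$. So all the $\kappa_i$ are within $o(1)$ of the single number $\operatorname{tr}(X^\top X)^{-1}$. The identity $\sum_iP_{ii}=d-1$ forces this number to converge to $\kappa$. Therefore $\|\mathbb EP-\kappa B(I+\kappa B)^{-1}\|\to0$. ∎

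*Proof of Lemma 2.* We use Gordon's theorem in the following form. Let $\mathcal Y$ be a closed subset of the unit sphere whose Gaussian width $\mathbb E\sup_{y\in\mathcal Y}\langle g,y\rangle$ is at most $(1-c)\sqrt m$. Then a uniformly random subspace of codimension $m$ misses $\mathcal Y$, except with probability exponentially small in $m$.

The subspace $\Sigma^{-1/2}N$ is uniformly random of codimension $n-d+1$. Take $\mathcal Y=\{y:\|y\|=1,\ y^\top\Sigma y\le z\}$, which we may assume to be nonempty. Since
$$\langle g,y\rangle\le\|(\Sigma+\tau I)^{-1/2}g\|\,\|(\Sigma+\tau I)^{1/2}y\|,$$
the squared width is at most $(z+\tau)\operatorname{tr}(\Sigma+\tau I)^{-1}$. After division by $n$, this tends to $(z+\tau)\varphi(\tau)<1-\gamma$. So $\Sigma^{-1/2}N$ misses $\mathcal Y$, which is the claim. ∎

*Proof of Lemma 3.* Choose $\gamma'>\gamma$ such that at least $\gamma'n$ eigenvalues of $\Sigma$ exceed a positive constant. By comparing volumes, the $\ell_1$-ball of radius $tn$ can be covered by $C^n$ Euclidean balls of radius $t\sqrt n$. Projecting onto the corresponding eigenvectors shows that each of these balls has $\mathcal N(0,\Sigma)$-measure at most $(Ct)^{\gamma'n}$.

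Let $X=\Sigma^{1/2}G$ be the matrix of noise vectors. With overwhelming probability, $\|X\|\le C\sqrt n$. If moreover $\|Xy\|_1\le tn$ for some unit $y$, then $\|Xy'\|_1\le(C+1)tn$ for some $y'$ in a fixed $t$-net of size at most $(3/t)^d$. The probability of this is at most $C^nt^{\gamma'n-d}$, after enlarging $C$ independently of $t$. For small fixed $t$, this is at most $e^{-n}$. Outside these events, $\|Xy\|_1>tn\ge(t/C)\sqrt n\,\|Xy\|$ for all unit $y$. ∎

## B Proof of Theorem 1

In the regular case, the main idea is to compute a resolvent on the negative axis, where Lemma 1 applies, and continue it analytically up to a pole. From now on, we rescale every regular $\Sigma$ so that $m_1=1$, enlarging $K$ if necessary. Then
$$\varphi(\tau)+\tau\psi(\tau)=1.\tag{7}$$

**Proposition 1.** Let $\Sigma$ be regular, $v$ generic and $\gamma<\gamma_*$. Let $h_1\ge\dots\ge h_d$ be the eigenvalues of $h_{\Sigma^{-1}}$. There is $\eta>0$ such that for every $\delta>0$, with probability tending to one,
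$$\Big|h_1-\frac1{1-\gamma}\Big|\le\delta,\qquad h_1-h_2\ge\eta,\qquad\big|\langle v,\hat v_{\Sigma^{-1}}\rangle^2-q(\gamma)\big|\le\delta.$$
If $v$ is uniform on the sphere, this holds with overwhelming probability.

*Proof.* **Step 1: whitening.** Put $u=\Sigma^{-1/2}v$, $N'=\Sigma^{-1/2}N$ and $L'=N'+\mathbb Ru$. Let $A$ be the compression of $\Sigma$ to $L'$.

The substitution $x=\Sigma^{1/2}y$ turns the forms $\|x\|^2$ and $x^\top\Sigma^{-1}x$ on $L$ into the forms $y^\top Ay$ and $\|y\|^2$ on $L'$. So the eigenvalues of $A$ are the numbers $1/h_i$, and the eigenvectors correspond. If $Ay=zy$ and $\|y\|=1$, then
$$\frac{\langle x,v\rangle^2}{\|x\|^2}=\frac{(y^\top\Sigma u)^2}{z}=z\langle y,u\rangle^2.\tag{8}$$

**Step 2: the function $z(\tau)$.** Put $z_*=1-\gamma$. By (6) and (7),
$$z_*-z(\tau)=\frac{\tau\,(\varphi-(1-\gamma)\psi)}{\varphi}=\tau\,(\varphi-z(\tau)\psi).\tag{9}$$
Hence $z(0)=z(\tau_*)=z_*$. With $Y=1/(\sigma+\tau)$, the Cauchy–Schwarz inequality gives
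$$(1/\varphi)''=2\big((\mathbb EY^2)^2-\mathbb EY\,\mathbb EY^3\big)/\varphi^3<0.$$
So $z(\tau)$ is strictly concave. Consequently $z(\tau_*/2)>z_*$, the derivative $z'$ is negative on $[\tau_*,\infty)$, and $z(\tau)\to-\infty$.

We can therefore choose $z_1\in(z_*,z(\tau_*/2))$ such that the decreasing branch has a real-analytic inverse $\tau(z)$ on $(-\infty,z_1)$. By Lemma 2, with overwhelming probability $y^\top Ay\ge z_1\|y\|^2$ on the hyperplane $N'$ of $L'$. Then $A$ has at most one eigenvalue below $z_1$.

**Step 3: the resolvent.** Let $\nu_n$ be the spectral measure of $u$ for $A$, and put
$$F_n(z)=\int\frac{d\nu_n(t)}{t-z}=u^\top(A-z)^{-1}u.$$
Fix $z<0$, and put $B=\Sigma-zI$ and $\tau=\tau(z)$. We have $F_n(z)=\max_{y\in L'}(2u^\top y-y^\top By)$. This is the squared length of the projection of $\alpha=B^{-1/2}u$ onto $B^{1/2}L'$. With $\beta=B^{1/2}u$ and $P$ the projector onto $B^{1/2}N'$, we obtain
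$$F_n(z)=\alpha^\top P\alpha+\frac{(\alpha^\top(I-P)\beta)^2}{\beta^\top(I-P)\beta}.$$

Condition on $v$ and apply Lemma 1. By (6), the constant is $\kappa=1/(z+\tau)$. So in these three forms we may replace $P$ by $B(\Sigma+\tau I)^{-1}$, and $I-P$ by $(z+\tau)(\Sigma+\tau I)^{-1}$. Since $v$ is generic,
$$\alpha^\top P\alpha\to\psi,\qquad\alpha^\top(I-P)\beta\to(z+\tau)\psi,\qquad\beta^\top(I-P)\beta\to(z+\tau)(\varphi-z\psi).$$
Using (7) and (9),
$$F_n(z)\to\psi+\frac{(z+\tau)\psi^2}{\varphi-z\psi}=\frac{\psi}{\varphi-z\psi}=\frac{\tau(z)\,\psi(\tau(z))}{z_*-z}=:F(z)\tag{10}$$
in probability. For uniform $v$, each fixed accuracy holds with overwhelming probability, because bounded quadratic forms concentrate exponentially on the sphere.

**Step 4: the pole.** Consider any deterministic sequence of measures on $[1/K,K]$ of mass at most $K$, each with at most one support point below $z_1$. Suppose that their transforms converge to $F$ at all negative rationals.

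A weak limit point $\nu$ also has at most one support point below $z_1$. Its transform and $F$ are both meromorphic near $(-\infty,z_1)$, and they agree at the negative rationals, so they coincide. By (10), $\nu$ has an atom of mass $\tau_*\psi(\tau_*)$ at $z_*$. Thus the measures in the sequence eventually have an atom below $z_1$, whose location tends to $z_*$ and whose mass tends to $\tau_*\psi(\tau_*)$.

By a diagonal argument, any given accuracy for this location and mass follows from a fixed accuracy in (10) at finitely many points. The conclusion therefore applies to $\nu_n$, with the stated probabilities. We get $h_1\to1/z_*$ and $h_2\le1/z_1$. By (8) and (2), the overlap tends to $z_*\tau_*\psi(\tau_*)=\tau_*\varphi(\tau_*)=q(\gamma)$. ∎

**Remark 2.** In the null model, Lemma 2 applies to all of $L$ and gives $h_1\le1/z_1<1/z_*$. So $h_1$ distinguishes the two models when $\gamma<\gamma_*$.

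For the singular case and for Appendix C, we use the following notation. Let $P_N$ be the projector onto $N$, let $\kappa$ be the constant of Lemma 1 for $B=\Sigma$, and put
$$\Pi=\kappa\Sigma(I+\kappa\Sigma)^{-1},\qquad e=\frac{(I-P_N)v}{\|(I-P_N)v\|}.$$
Then $SS^\top=P_N+ee^\top$. Lemma 1 and genericity give
$$\langle e,v\rangle^2=\|(I-P_N)v\|^2\to\mathbb E\,(1+\kappa\sigma)^{-1}=1-\gamma.\tag{11}$$

**Lemma 4.** Let $Q\succ0$ satisfy $w^\top Qw\le C_0\|w\|^2$ on $N$. Then $\|P_N\hat v_Q\|^2\le C_0/(v^\top Qv)$.

*Proof.* Let $x=\hat v_Q$ and $\rho=x^\top Qx\ge v^\top Qv$. The eigenvalue equation gives $\rho P_Nx=P_NQx$. Hence $\rho\|P_Nx\|\le\|P_NQ^{1/2}\|\,\|Q^{1/2}x\|\le\sqrt{C_0\rho}$. ∎

*Proof of Theorem 1.* The regular case is Proposition 1. In the singular case, $\tau\varphi(\tau)\to\mu(\{0\})=0$ as $\tau\to0$, so $z(\tau)>0$ for small $\tau$. By Lemma 2, with overwhelming probability the hypothesis of Lemma 4 holds for $Q=\Sigma^{-1}$ and a constant $C_0$.

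For every $t>0$, we have $v^\top\Sigma^{-1}v\ge v^\top(\Sigma+tI)^{-1}v\to\varphi(t)$, and $\varphi(t)\to\infty$ as $t\to0$. So $v^\top\Sigma^{-1}v\to\infty$ in probability. By Lemma 4, $\hat v_{\Sigma^{-1}}=\pm e+o(1)$, and (11) finishes the proof. ∎

## C Proofs of Theorem 2 and Corollaries 1 and 2

The first two proofs rest on the identity
$$\Pi^{-1}=I+\kappa^{-1}\Sigma^{-1}.\tag{12}$$
Since $S^\top S=I$, it implies that $h_{\Pi^{-1}}=I+\kappa^{-1}h_{\Sigma^{-1}}$. These two matrices therefore have the same top eigenvector.

*Proof of Theorem 2.* Write $S_tS_t^\top=P_t+e_te_t^\top$ as above, and let $\overline G$ be the average of these matrices. Fix $r\in(0,1)$. We first show that $\|\overline G-\Pi\|\le r$ with probability tending to one, if $T$ is a large enough constant.

Fix a unit vector $x$, and call an index $t$ *bad* if $|x^\top(P_t-\Pi)x|>r/8$. By Lemma 1 and independence, more than $rT/8$ indices are bad with probability at most $2^Te^{-cnrT/8}$. Otherwise, since each term is at most one in absolute value,
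$$\Big|x^\top\Big(\frac1T\sum_tP_t-\Pi\Big)x\Big|\le r/4.$$
For large $T$, we can take a union bound over a $\frac14$-net of size $9^n$. This gives $\|\frac1T\sum_tP_t-\Pi\|\le r/2$.

For $s\ne t$, the planted vector $v^{(s)}$ of the $s$-th instance is independent of $(I-P_s)e_t$. Genericity, applied to rank-one matrices, shows that their inner product tends to zero in probability. By (11), so does $\langle e_s,e_t\rangle$. Hence $\|\frac1T\sum_te_te_t^\top\|\to1/T$, which is less than $r/2$ for large $T$.

We now have $\Pi\preceq\overline G+rI\preceq\Pi+2rI$, that is,
$$(\Pi+2rI)^{-1}\preceq\widehat Q\preceq\Pi^{-1}.$$
In the regular case, this gives $\|\widehat Q-\Pi^{-1}\|=O(r)$. By Proposition 1, $h_{\Pi^{-1}}$ has a spectral gap of at least $\eta/\kappa$. The Davis–Kahan theorem gives $\hat v_{\widehat Q}=\pm\hat v_{\Sigma^{-1}}+O(r)$.

In the singular case, (12) and Lemma 2 bound $\widehat Q$ on $N$ by a constant that does not depend on $r$. Also,
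$$v^\top\widehat Qv\ge v^\top(\kappa\Sigma+2rI)^{-1}v\to\kappa^{-1}\varphi(2r/\kappa),$$
which tends to infinity as $r\to0$. So Lemma 4 and (11) apply. In both cases, it remains to choose $r$ small. ∎

*Proof of Corollary 1.* Here $\Pi$ is diagonal, and $\|a_i\|^2=(P_N)_{ii}+[e]_i^2$. By Lemma 1 and a union bound, uniformly in $i$,
$$(P_N)_{ii}=\Pi_{ii}+o(1),\qquad[(I-P_N)v]_i=(1-\Pi_{ii})[v]_i+o(1)=o(1).$$
By (11), $\|e\|_\infty\to0$. The entries $\Pi_{ii}$ are bounded away from zero, so $\operatorname{diag}(\|a_i\|^{-2})-\Pi^{-1}$ tends to zero in operator norm. Thus $\|h-h_{\Pi^{-1}}\|\to0$, and we conclude by Proposition 1 and the Davis–Kahan theorem. ∎

*Proof of Corollary 2.* After changing the sign of $\hat v$, we may assume that $\alpha=\langle v,\hat v\rangle\ge\sqrt{q(\gamma)/2}$. Write a feasible point as $y=tv+w$ with $w\in N$. The constraint gives $t\alpha\ge1-\|w\|$.

We have $\|v\|_1\le\sqrt{\varepsilon_0n}$, and the restriction of $w$ to the support of $v$ has $\ell_1$-norm at most $\sqrt{\varepsilon_0n}\,\|w\|$. By Lemma 3,
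$$\|y\|_1\ge t\|v\|_1+\|w\|_1-2\sqrt{\varepsilon_0n}\,\|w\|\ge\frac{\|v\|_1}\alpha+\Big(c_0-\frac{3\sqrt{\varepsilon_0}}\alpha\Big)\sqrt n\,\|w\|.$$
If $\varepsilon_0<c_0^2\,q(\gamma)/18$, the bracket is positive, so $v/\alpha$ is the unique minimizer. ∎

## D Proof of Theorem 3

The proof starts from the fact that the posterior is an explicit function of the quadratic form that our estimator maximizes.

**Lemma 5.** Let $v$ be uniform on the sphere. Given $S$, it has density proportional to $(x^\top\Sigma^{-1}x)^{(n-d)/2}$ on the unit sphere of $L$.

*Proof.* The basis $S$ carries no information beyond $L$. For an invertible map $M$ between $m$-dimensional Euclidean spaces, the map $x\mapsto Mx/\|Mx\|$ between unit spheres has Jacobian $|\det M|\,\|Mx\|^{-m}$. Hence $y=\Sigma^{-1/2}v/\|\Sigma^{-1/2}v\|$ has density proportional to $\|\Sigma^{1/2}y\|^{-n}$.

Given $y$, the subspace $L'=\Sigma^{-1/2}L$ is uniform among the $d$-dimensional subspaces containing $y$. So the pair $(y,L')$ has that same density with respect to the invariant measure on incident pairs. Given $L'$, the vector $y$ therefore has density proportional to $\|\Sigma^{1/2}y\|^{-n}$ on the sphere of $L'$.

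Now change variables back to $x\in L$. We have $\|\Sigma^{1/2}y\|^{-n}=\|\Sigma^{-1/2}x\|^{n}$, and the Jacobian is proportional to $\|\Sigma^{-1/2}x\|^{-d}$. ∎

*Proof of Theorem 3.* **Part (a).** Let $x_1,\dots,x_d$ be the coordinates of $v$ in the basis of $L$ given by the eigenvectors of $h_{\Sigma^{-1}}$. The posterior density is
$$p(x)\propto\Big(\sum_ih_ix_i^2\Big)^{(n-d)/2}.$$
It is invariant under sign changes, so the posterior second moment matrix is diagonal. If $x'$ is obtained by swapping $x_1$ and $x_i$, then $(x_1^2-x_i^2)(p(x)-p(x'))\ge0$. Integrating gives $\mathbb E[x_1^2\mid S]\ge\mathbb E[x_i^2\mid S]$. So the first basis vector is optimal.

**Part (b).** A density of size $e^{o(n)}$ preserves overwhelming probability, so we may assume that $v$ is uniform. We condition on any independent randomness used by $\theta$.

*Regular case, $\gamma<\gamma_*$.* By Proposition 1, we may condition on an instance $S$ with $h_1-h_2\ge\eta$. Let $\theta_i$ be the coordinates of the projection of $\theta$ onto $L$. For a small constant $\beta\in(0,\gamma)$, let $J$ consist of the $\lfloor\beta n\rfloor$ indices $i\ge2$ with the largest $|\theta_i|$.

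The indices outside $J\cup\{1\}$ have $\theta_i^2\le1/|J|$. Given the absolute values of the $x_i$, their signs are independent and uniform. By Hoeffding's inequality,
$$\Pr\Big(\Big|\sum_{i\notin J\cup\{1\}}\theta_ix_i\Big|>\delta\ \Big|\ S\Big)\le2e^{-\delta^2|J|/2}.$$

Next, condition on the coordinates outside $J\cup\{1\}$. Then $(x_1,x_J)$ lies on a sphere of radius at most one, with density proportional to
$$\Big(H-\sum_{i\in J}(h_1-h_i)x_i^2\Big)^{(n-d)/2}$$
for a number $H\le K$. Put $\delta_1^2=\eta\delta^2/(2K)$; we may assume that $\delta_1<1$. The base is at most $H-\eta\delta^2$ where $\|x_J\|>\delta$, and at least $H-\eta\delta^2/2$ where $\|x_J\|\le\delta_1$. Projecting onto the coordinates in $J$ shows that the second region has normalized area at least $\delta_1^{|J|}/(|J|+1)$. Therefore
$$\Pr(\|x_J\|>\delta\mid S)\le n\,\delta_1^{-\beta n}\,(1-\delta_1^2)^{(n-d)/2},$$
which is exponentially small when $\beta$ is small.

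So $|\langle v,\theta\rangle|\le|x_1|+2\delta$ with overwhelming probability. By Proposition 1, $x_1^2\le q(\gamma)+\delta$ with overwhelming probability as well. Since $\delta$ is arbitrary, the claim follows.

*Regular case, $\gamma\ge\gamma_*$.* Take an instance with ratio $\gamma'<\gamma_*$. An estimator that knows $\Sigma$ can append noise vectors to produce an instance with ratio $\gamma$. So the bound $q(\gamma')$ also holds at $\gamma$. Now let $\gamma'\to\gamma_*$.

*Singular case.* Reveal $N$ and $(I-P_N)v$ to the estimator; these determine $L$. Given them, $P_Nv$ is uniform on a sphere of radius at most one in $N$. Hence $|\langle P_Nv,\theta\rangle|\le\delta$ with overwhelming probability. Concentration on the sphere also gives $\|(I-P_N)v\|^2\le1-\gamma+\delta$ with overwhelming probability. Together these prove the claim. ∎

## E Proof of Theorem 4

The main idea is to expand in spherical harmonics. This separates the bound into a factor that depends only on the dimensions and a factor that depends only on the prior and the covariance.

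Put $\Delta=m_2-1>0$. Since $m_1=1$, the condition $\gamma>\gamma_*$ reads
$$(1-\gamma)\Delta<\gamma.\tag{13}$$
Let $\ell=n/2-1$, and define the Gegenbauer polynomials by
$$(1-2ts+s^2)^{-\ell}=\sum_{k\ge0}C_k(t)s^k.$$
With respect to the uniform probability measure on the sphere, the harmonics of degree $k$ have reproducing kernel $(1+k/\ell)\,C_k(\langle y,y'\rangle)$.

Let $u=\Sigma^{-1/2}\xi$ and $\hat u=\Sigma^{-1/2}v/\|\Sigma^{-1/2}v\|$. Let $w$ be an independent copy of $\hat u$, and put
$$\pi_k=(1+k/\ell)\,\mathbb E\,C_k(\langle\hat u,w\rangle)\ge0.$$
We state two lemmas, deduce the theorem, and then prove the lemmas.

**Lemma 6.** Every $f$ as in Theorem 4 satisfies
$$|\mathbb E_{\rm planted}f|\le(\mathbb E_{\rm null}f^2)^{1/2}\sum_{j=0}^D\sqrt{\omega_j\pi_{2j}},\qquad\omega_j=\prod_{i=0}^{j-1}\frac{(2i+1)(n-d+2i)}{(d+2i)(n-1+2i)}.$$

**Lemma 7.** Let $\Delta'>\Delta$ and $r_n\to0$. For large $n$ and all complex $s$ with $|s|\le r_n$,
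$$\big|\mathbb E\,(1-2\langle\hat u,w\rangle s+s^2)^{-\ell}\big|\le C\exp(\Delta'n|s|^2/2).$$

*Proof of Theorem 4.* By (13), we can choose $\Delta'>\Delta$ with $(1-\gamma)\Delta'<\gamma$. Let $1\le j\le D$. Cauchy's estimate on the circle $|s|^2=2j/(\Delta'n)$, together with Lemma 7, gives
$$\pi_{2j}\le C\Big(\frac{e\Delta'n}{2j}\Big)^j.$$
Since $(2j-1)!!\le\sqrt2\,(2j/e)^j$ and $j=o(n)$,
$$\omega_j\le\sqrt2\,\Big((1+o(1))\,\frac{2j}{e}\cdot\frac{1-\gamma}{\gamma n}\Big)^j.$$
Thus $\omega_j\pi_{2j}\le C\big((1+o(1))(1-\gamma)\Delta'/\gamma\big)^j$, uniformly in $j\le D$. The sum in Lemma 6 is therefore bounded by a convergent geometric series. ∎

*Proof of Lemma 6.* In the null model, $L'=\Sigma^{-1/2}L$ is a uniformly random $d$-dimensional subspace. For a unit vector $y$, let $\bar f(y)$ be the average of $f$ over the subspaces that contain $y$. Then $\mathbb E_{\rm planted}f=\mathbb E\bar f(\hat u)$.

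The projector onto such a subspace is $yy^\top$ plus a uniformly random projector in $y^\perp$. The moments of the latter are isotropic tensors of $y^\perp$, so they are linear combinations of products of entries of $I-yy^\top$. Hence $\bar f$ is an even polynomial of degree at most $2D$. Write $\bar f=\sum_{j\le D}\bar f_{2j}$ in spherical harmonics. The reproducing property and the Cauchy–Schwarz inequality give
$$|\mathbb E\bar f_{2j}(\hat u)|\le\sqrt{\pi_{2j}}\,\|\bar f_{2j}\|_{L^2}.$$

The adjoint of $f\mapsto\bar f$ is the operator $R$ that averages a function over the unit sphere of $L'$. By the Funk–Hecke formula, $R^*R$ acts on harmonics of degree $2j$ by the scalar $\mathbb E\,C_{2j}(t)/C_{2j}(1)$, where $t$ is the inner product of two independent uniform unit vectors in $\mathbb R^d$. In terms of rising factorials,
$$\frac{C_{2j}(t)}{C_{2j}(1)}=\frac{(-1)^j(\frac12)_j}{(\frac{n-1}2)_j}\,{}_2F_1\big(-j,j+\ell;\tfrac12;t^2\big),\qquad\mathbb E\,t^{2i}=\frac{(\frac12)_i}{(\frac d2)_i}.$$
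The expectation of the hypergeometric factor is ${}_2F_1(-j,j+\ell;\frac d2;1)$. By the Chu–Vandermonde identity, this equals $(-1)^j(\frac{n-d}2)_j/(\frac d2)_j$. So the scalar is $\omega_j$. Finally,
$$\|\bar f_{2j}\|_{L^2}^2=\langle f,R\bar f_{2j}\rangle\le(\mathbb E_{\rm null}f^2)^{1/2}\sqrt{\omega_j}\,\|\bar f_{2j}\|_{L^2},$$
and summing over $j$ proves the lemma. ∎

*Proof of Lemma 7.* Let $t=\langle\hat u,w\rangle$. Since $|1-2ts+s^2|\ge(1-|s|)^2$, the integrand is at most $e^{o(n)}$ in absolute value. We may therefore discard events of exponentially small probability. Fix a small $\delta>0$. The implied constants below do not depend on $\delta$.

Condition on $w$ and on the scales $b_i$ of $\xi$. Then $u\sim\mathcal N(0,\Gamma)$ with $\Gamma=\Sigma^{-1/2}\operatorname{diag}(b_i^2)\Sigma^{-1/2}$, which has bounded norm. Put $\beta^2=w^\top\Gamma w$. If $\xi'$ is the copy of $\xi$ that defines $w$, then
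$$\beta^2=\frac{\xi'^\top\Sigma^{-1}\operatorname{diag}(b_i^2)\Sigma^{-1}\xi'}{\xi'^\top\Sigma^{-1}\xi'}.$$
Apply the Hanson–Wright inequality to $\xi'$, and Hoeffding's inequality to $\sum_ib_i^2(\Sigma^{-2})_{ii}$. They show that $|\beta^2-m_2|\le\delta$ with overwhelming probability.

Write $u=\zeta u_0+u_\perp$, where $\zeta=\langle u,w\rangle/\beta$ and $u_0=\Gamma w/\beta$. Then $\zeta$ is a standard Gaussian independent of $u_\perp$, and $\|u_0\|\le\|\Gamma\|^{1/2}$. By the Hanson–Wright inequality for $\|u\|^2$ and the Gaussian tail of $\zeta$, we have $\|u_\perp\|=(1+O(\delta))\sqrt n$ with overwhelming probability. Condition on such a $u_\perp$, and discard the event $|\zeta|>\delta\sqrt n$.

It remains to integrate over $\zeta$. The function
$$t(\zeta)=\beta\zeta\,\big(\|u_\perp\|^2+2\zeta\langle u_0,u_\perp\rangle+\zeta^2\|u_0\|^2\big)^{-1/2}$$
is holomorphic on the disc $|\zeta|\le2\delta\sqrt n$, where it equals $\sqrt{m_2/n}\,\zeta\,(1+O(\delta))$. Put $\alpha=\sqrt{nm_2}\,s$, so that $|\alpha|=o(\sqrt n)$. On this disc $|2ts-s^2|=o(1)$, and therefore
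$$-\ell\log(1-2ts+s^2)=\alpha\zeta-\frac{ns^2}2+O(\delta)\big(|\alpha||\zeta|+|\alpha|^2\big).$$

We integrate the exponential of this expression against $e^{-\zeta^2/2}$ over $[-\delta\sqrt n,\delta\sqrt n]$. Move the segment to the line $\operatorname{Im}\zeta=\operatorname{Im}\alpha$. The two vertical sides contribute at most $e^{-\delta^2n/2+o(n)}$. On the new segment, $\zeta=\alpha+x$ with $x$ real, and the total exponent is
$$\frac{\alpha^2-ns^2}2-\frac{x^2}2+O(\delta)\big(|\alpha|^2+x^2\big).$$
Since $\alpha^2-ns^2=\Delta ns^2$, the integral is at most $C\exp((\Delta+O(\delta))\,n|s|^2/2)$ in absolute value. Choosing $\delta$ small enough finishes the proof. ∎
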